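# A Short Proof of Local Strong Convexity for CP Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local convergence guarantees for gradient-based CP tensor decomposition often rest on strong convexity near a solution. Yang, Shan, and Zhang proved that the normalized least-squares objective has a positive definite Hessian at a generic exact decomposition, for all ranks up to an explicit bound. Most of their proof concerns tensors of order three. In this paper, we replace that part by one subtraction and a count of matrix entries. The construction tilts each first-mode vector toward the next coordinate slice, in cyclic order, so that the dimensions lost in one slice reappear in the next. It needs no pairing of slices, no distinction between even and odd dimensions, and no kernel computation. The resulting proof is self-contained and covers all orders and the full range of ranks in the original theorem.

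**Key words.** CP decomposition, local strong convexity, generic Jacobian rank, secant varieties.

**MSC codes.** 15A69, 14N07, 90C26

## 1. Introduction

The CANDECOMP/PARAFAC (CP) decomposition writes a tensor as a sum of rank-one terms and is a standard tool in data analysis [8]. It is usually computed by minimizing a least-squares objective. To analyze a mixed-precision stochastic gradient method, Yang, Shan, and Zhang [12, Theorem 4.1] showed that this objective, after normalization, is strongly convex near a generic exact decomposition whose rank is at most an explicit number $r_m$. Their local linear convergence rate depends on this theorem.

In geometric language, the theorem says that certain secant varieties of Segre varieties have the expected dimension. For order three, this question goes back to Strassen [11] and Lickteig [9], who split the tensor space into smaller blocks; see also [5, Chapter 20]. Their estimates for general formats involve parity conditions, as recalled in [3, Section 6] and [4, Appendix A]. Abo, Ottaviani, and Peterson [1] extended the splitting method to all orders. The proof in [12] is also of this type, with blocks of two slices at order three.

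Other arguments give smaller ranges. Let $N$ be the number of tensor entries, $N_1$ the largest dimension, and $d$ the number of parameters of a rank-one term. Blomenhofer and Casarotti [2] cover the ranks $r\le N/d-d$, and Bocci, Chiantini, and Ottaviani [3, Corollary 6.2] treat $r\le N/d-N_1$ at order three. Neither range contains that of [12], since $r_3>N/d-N_1$ whenever $N_1$ is even.

In this paper, we prove the full theorem using single slices only. The contributions are the following.

- We settle order three by a cyclic construction (Proposition 4.2). After one subtraction, the only linear independence to check is that of distinct matrix units.
- The construction allows any number $N_1\ge 2$ of slices and groups of unequal sizes. Odd dimensions and smaller ranks therefore need no separate treatment.

The reduction to a Jacobian and the induction on the order are not new. They follow [12] and, for the induction, [1, Theorem 3.4]. Both are short, and we prove them here. Limits of spans of tangent spaces are also an established tool, for example in [7, 10]. To our knowledge, the cyclic construction is new. No result from these references is assumed in the proof.

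## 2. Preliminary

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\mathbf e_p$ denotes the $p$th coordinate vector, of whatever length the context requires. The symbol $\otimes$ denotes the outer product, and $\|\cdot\|$ is the Frobenius norm. We identify $\mathbf e_p\otimes\mathbf e_q$ with the matrix unit in the cell $(p,q)$.

### 2.1. Tensors

For a format $(N_1,\dots,N_m)$, put
$$
P:=N_2\cdots N_m,\qquad D:=\sum_{k=2}^m (N_k-1).
$$
Let $\Theta=(\mathbf U_1,\dots,\mathbf U_m)$, where $\mathbf U_k\in\mathbb R^{N_k\times r}$ has columns $\mathbf u_{k1},\dots,\mathbf u_{kr}$. These factor matrices represent the tensor
$$
[\![\mathbf U_1,\dots,\mathbf U_m]\!]:=\sum_{j=1}^r\mathbf u_{1j}\otimes\cdots\otimes\mathbf u_{mj}.
$$
Varying one factor of one term at a time gives the *tangent span*
$$
T(\Theta):=\sum_{j=1}^r\sum_{k=1}^m
\mathbf u_{1j}\otimes\cdots\otimes\mathbf u_{k-1,j}\otimes\mathbb R^{N_k}\otimes\mathbf u_{k+1,j}\otimes\cdots\otimes\mathbf u_{mj}.
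$$
Following the classical terminology (see [6, Definition 3.5]), we call $r$ *small* for the format if
$$
\dim T(\Theta)\ge r(N_1+D)\quad\text{for some }\Theta.
$$
In particular, $r=0$ is small.

### 2.2. Generic Properties

A property holds *generically* if it fails only on a set of measure zero. Finitely many generic properties hold simultaneously at a generic point. We use one standard principle.

**(G)** *If finitely many vectors depend polynomially on real parameters, and their span has dimension at least $s$ for one parameter value, then it has dimension at least $s$ generically.*

Indeed, some $s\times s$ minor is a nonzero polynomial, and its zero set has measure zero.

## 3. Locally Strong Convexity

The scaling freedom of a CP decomposition is removed by fixing the first rows of $\mathbf U_2,\dots,\mathbf U_m$ to be $\mathbf 1^T$. The free variables are then $\tilde\Theta=(\mathbf U_1,\tilde{\mathbf U}_2,\dots,\tilde{\mathbf U}_m)$, with $\tilde{\mathbf U}_k\in\mathbb R^{(N_k-1)\times r}$. There are $r(N_1+D)$ of them. For a tensor $\mathcal A$, define
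$$
h(\tilde\Theta):=[\![\mathbf U_1,[\mathbf 1^T;\tilde{\mathbf U}_2],\dots,[\mathbf 1^T;\tilde{\mathbf U}_m]]\!],
\qquad
\tilde f(\tilde\Theta):=\|\mathcal A-h(\tilde\Theta)\|^2 .
$$

We recall the rank bound of [12]. Assume $m\ge3$ and $N_1\ge\cdots\ge N_m$. Let $n_1\ge n_2\ge n_3$ be the largest integers with $n_1$ even, $n_1\le N_{m-2}$, $n_2\le N_{m-1}$, and $n_3\le N_m$. Set
$$
r_3:=n_1\left\lfloor\frac{n_2n_3}{n_1+n_2+n_3-2}\right\rfloor, \tag{3.1}
$$
$$
r_k:=N_{m-k+1}\min\left\{r_{k-1},\left\lfloor\frac{N_{m-k+2}\cdots N_m}{N_{m-k+1}+\cdots+N_m-k+1}\right\rfloor\right\},\quad k=4,\dots,m. \tag{3.2}
$$
Thus $r_k$ is the bound attached to the last $k$ dimensions.

**Theorem 3.1** (Yang, Shan, and Zhang [12, Theorem 4.1]). *Let $m\ge3$, $N_1\ge\cdots\ge N_m$, and $1\le r\le r_m$. For generic $\tilde\Theta^*$, the objective $\tilde f$ of the tensor $\mathcal A=h(\tilde\Theta^*)$ has a positive definite Hessian at $\tilde\Theta^*$.*

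The proof is given in Section 4. The convergence analysis in [12] uses the following consequence.

**Corollary 3.2** ([12, Corollary 4.2]). *Theorem 3.1 remains true when the fixed first rows are arbitrary vectors without zero entries. For generic $\tilde\Theta^*$, the objective is $\lambda$-strongly convex on a ball around $\tilde\Theta^*$ for some $\lambda>0$.*

*Proof.* Divide each column of $\mathbf U_2,\dots,\mathbf U_m$ by its first entry, and absorb these constants into $\mathbf U_1$. This invertible linear change of the free variables turns the objective into $\tilde f$. It preserves null sets and positive definiteness. The last assertion follows from the continuity of the Hessian. ∎

## 4. Proof of Theorem 3.1

We first reduce the theorem to the smallness of $r$. We then treat order three, and finally add one mode at a time.

**Lemma 4.1.** *If $r\ge1$ is small, then the conclusion of Theorem 3.1 holds.*

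*Proof.* By (G), some $\Theta$ without zero entries satisfies $\dim T(\Theta)\ge r(N_1+D)$. Rescaling columns does not change $T(\Theta)$, so we may assume that $\Theta$ is normalized.

Each of the $r(N_1+D)$ columns of the Jacobian $\mathbf J$ of $h$ arises from a rank-one term by replacing a factor $\mathbf u_{kj}$ with some $\mathbf e_p$, where $p\ge2$ if $k\ge2$. The term itself lies in the span of the columns with $k=1$. For $k\ge2$, the vectors $\mathbf u_{kj},\mathbf e_2,\dots,\mathbf e_{N_k}$ form a basis. Hence the columns of $\mathbf J$ span $T(\Theta)$. So $\mathbf J$ has full column rank at this point, and generically by (G). At $\tilde\Theta^*$ the residual vanishes, and therefore $\nabla^2\tilde f=2\mathbf J^T\mathbf J$ there. ∎

In the next two propositions, $r$ and $L$ are nonnegative integers with
$$
r\le N_1L,\qquad r+LD\le P. \tag{4.1}
$$
The first inequality lets us partition $[r]$ into groups $G_1,\dots,G_{N_1}$, possibly empty, of sizes $\ell_i\le L$.

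**Proposition 4.2.** *Let $m=3$, $N_1\ge2$, and $2L\le\min\{N_2,N_3\}$. If (4.1) holds, then $r$ is small.*

*Proof.* Write the rank-one terms as $\mathbf a_j\otimes\mathbf b_j\otimes\mathbf c_j$, and read the index $i$ modulo $N_1$. Take
$$
\mathbf a_j:=\mathbf e_i+j\varepsilon\,\mathbf e_{i+1}\qquad(j\in G_i).
$$
For distinct $j,k\in G_{i-1}$, both tensors on the left of
$$
\mathbf a_j\otimes\mathbf b_j\otimes\mathbf c_k-\mathbf a_k\otimes\mathbf b_j\otimes\mathbf c_k
=(j-k)\varepsilon\;\mathbf e_i\otimes\mathbf b_j\otimes\mathbf c_k \tag{4.2}
$$
lie in $T(\Theta)$. By (4.2) and the definition of $T(\Theta)$, for $\varepsilon\ne0$ this space contains the following tensors for every $i$:

- **(A)** $\mathbf a_j\otimes\mathbf b_j\otimes\mathbf e_q$ and $\mathbf a_j\otimes\mathbf e_p\otimes\mathbf c_j$, for $j\in G_i$ and all $p,q$;
- **(B)** $\mathbf e_i\otimes\mathbf b_j\otimes\mathbf c_k$, for all $j,k\in G_{i-1}$;
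- **(C)** $\mathbf e_i\otimes\mathbf b_j\otimes\mathbf c_j$, for $j\notin G_i\cup G_{i-1}$.

The listed tensors are polynomial in $\varepsilon$. By (G), it suffices to find $\mathbf b_j,\mathbf c_j$ for which this list spans at least $r(N_1+D)$ dimensions at $\varepsilon=0$. At that value, the tensors listed for $i$ span $\mathbf e_i\otimes S_i$, where $S_i$ is a space of $N_2\times N_3$ matrices. So the whole list spans $\sum_i\dim S_i$ dimensions.

Fix $i$. The groups $G_i$ and $G_{i-1}$ are disjoint and have at most $2L$ elements together. For $j$ in their union, we can therefore take the $\mathbf b_j$ to be distinct coordinate vectors, and likewise the $\mathbf c_j$. Then (A) gives all cells in $\ell_i$ rows and $\ell_i$ columns, and (B) gives an $\ell_{i-1}\times\ell_{i-1}$ block outside these rows and columns. Choose the remaining $\mathbf b_j,\mathbf c_j$ so that (C) gives distinct unused cells. The total number of cells required is
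$$
\begin{aligned}
s_i&=\ell_i(N_2+N_3-\ell_i)+\ell_{i-1}^2+(r-\ell_i-\ell_{i-1})\\
&=r+\ell_i(D+1-\ell_i)+\ell_{i-1}(\ell_{i-1}-1).
\end{aligned}
$$
Since $2L\le D+1$, both $\ell(D+1-\ell)$ and $\ell(\ell-1)$ are nondecreasing on $\{0,\dots,L\}$. Hence $s_i\le r+LD\le P$, and there are enough cells.

For each $i$, we have found a choice of the $\mathbf b_j,\mathbf c_j$ with $\dim S_i=s_i$. By (G), a generic choice gives $\dim S_i\ge s_i$ for all $i$ at once. Summing around the cycle, we obtain
$$
\sum_i s_i=N_1r+\sum_i\big(\ell_i(D+1-\ell_i)+\ell_i(\ell_i-1)\big)=r(N_1+D).\qquad∎
$$

For higher orders no tilt is needed, and the usual splitting step [1, 12] applies.

**Proposition 4.3.** *Let $m\ge4$, and suppose that every $\ell\in\{0,\dots,L\}$ is small for $(N_2,\dots,N_m)$. If (4.1) holds, then $r$ is small for $(N_1,\dots,N_m)$.*

*Proof.* Take $\mathbf u_{1j}=\mathbf e_i$ for $j\in G_i$, and put $\mathbf w_j=\mathbf u_{2j}\otimes\cdots\otimes\mathbf u_{mj}$. Then $T(\Theta)\supseteq\bigoplus_i\mathbf e_i\otimes S_i$, where $S_i$ is the tangent span of the terms $\mathbf w_j$ with $j\in G_i$, plus the span of the other $\mathbf w_j$.

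Fix $i$. By hypothesis, this tangent span can be given dimension at least $\ell_i(D+1)$. A proper subspace always misses a coordinate tensor. Choosing the other $r-\ell_i$ tensors $\mathbf w_j$ one at a time, we therefore reach
$$
\dim S_i\ge\min\{P,\ r+\ell_iD\}=r+\ell_iD .
$$
By (G), these bounds hold generically for all $i$ at once. Their sum is $r(N_1+D)$. ∎

It remains to match the propositions with the bounds (3.1) and (3.2).

*Proof of Theorem 3.1.* By Lemma 4.1, it suffices to show that every $r\le r_m$ is small. We use induction on $m$ and may assume $r\ge1$.

For $m=3$, let $L$ be the floor in (3.1). From $1\le r\le n_1L$ we get $n_1\ge2$ and $L\ge1$, which force $n_3\ge2$. The denominator in (3.1) is then at least $2n_2$, so $2L\le n_3\le\min\{N_2,N_3\}$. Moreover, $r\le N_1L$ and
$$
r\le n_1L\le n_2n_3-L(n_2+n_3-2)\le N_2N_3-L(N_2+N_3-2).
$$
The last step holds because $xy-L(x+y-2)$ is nondecreasing in each variable for $x,y\ge L$. Thus (4.1) holds, and Proposition 4.2 applies.

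For $m\ge4$, let $L=\min\{r_{m-1},\lfloor P/(N_1+D)\rfloor\}$. Then $r\le r_m=N_1L$ and $r+LD\le L(N_1+D)\le P$. By induction, every $\ell\le L$ is small for $(N_2,\dots,N_m)$. So Proposition 4.3 applies. ∎

## 5. Examples and Comparison

### 5.1. A Tight Example

For the format $(8,6,6)$, we have $L=2$ and $r_3=16$. The Jacobian at rank $16$ is a square matrix of size $288$, so no dimension can be wasted. For any fixed slice, the choice in Proposition 4.2 fills the cells as follows:
$$
\begin{array}{|cc|cc|cc|}
\hline
A&A&A&A&A&A\\
A&A&A&A&A&A\\
\hline
A&A&B&B&C&C\\
A&A&B&B&C&C\\
\hline
A&A&C&C&C&C\\
A&A&C&C&C&C\\
\hline
\end{array}
$$
The slice's own group supplies $20$ cells, the preceding group supplies $4$, and the other $12$ terms supply one cell each.

### 5.2. Comparison of the Proofs

Ordinary splitting into single slices fails at order three. The tangent spaces of $\ell$ diagonal matrix units overlap in $\ell(\ell-1)$ off-diagonal cells, so that many dimensions are lost.

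The proof in [12, Appendix A] avoids this loss by placing each group in a pair of slices. It completes each pair with three auxiliary families of columns, two of them built from sums of basis vectors. It then proves independence by eliminating the coefficients of a kernel vector family by family. Pairing requires $N_1$ to be even, so the odd case needs a further passage from a smaller format.

Identity (4.2) instead recovers the $\ell(\ell-1)$ lost dimensions as the off-diagonal cells of block (B) in the next slice. This one identity replaces the pairing, the sums of basis vectors, the elimination, and the change of format.

The even integer $n_1$ appears in our proof only because it appears in (3.1), and Proposition 4.2 can give more than that bound. For the format $(5,5,5)$, we have $r_3=4$, whereas $L=2$ allows $r=9$. This is the largest rank permitted by counting parameters, in agreement with Lickteig's results on cubic formats [9].

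## 6. Conclusion

This paper has given a short, elementary proof of the local strong convexity theorem of Yang, Shan, and Zhang, for all orders and all ranks $r\le r_m$. A cyclic tilt of the first-mode vectors reduces order three to counting cells in a matrix, and the standard splitting step gives the higher orders. It would be interesting to know whether similar tilts in several modes can reach the remaining ranks allowed by the parameter count, outside the defective cases.
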